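# Survey-and-Probe for Classification Bandits: Optimality Uniform in the Number of Arms

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the classification bandit problem, an agent decides with error probability at most $\delta$ whether at least $L$ of $K$ Bernoulli arms have means that reach a threshold. Tabata et al. (2023) attain the sample complexity $(1+o(1))Q^*\log(1/\delta)$ when the model is fixed and $\delta\to0$. We strengthen this to optimality uniform in $K$. We define a quantity $T^*$ by a one-arm optimization and give an algorithm that uses at most $T^*+C(\log(1/\delta))^{0.96}$ samples in expectation. Averaged over the labelings of the arms, every $\delta$-correct algorithm uses at least $T^*-C(\log(1/\delta))^{0.96}$. For a positive model, $C$ is polynomial in $Q^*$ and $K/L$ and has no other dependence on $K$. Negative models are symmetric. When $Q^*$ and $K/L$ are bounded and a fixed share of the arms is bad, the classical constant $Q^*$ is attainable exactly when $K=o(\log(1/\delta))$.

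## 1 INTRODUCTION

The classification bandit problem (Tabata et al., 2021, 2023) asks one question about a population of $K$ arms. An agent draws arms one at a time and observes their rewards. It must declare the model *positive* if at least $L$ means reach a threshold $\xi$, and *negative* otherwise. It may err with probability $\delta$, and its cost is the expected number of draws $\mathbb E[\tau]$. We write $b=\log(1/\delta)$ throughout. In the applications proposed by Tabata et al. (2023), $K$ need not be small compared with $b$.

**Example 1.1.** (A specimen with many cells) *In cytodiagnosis, each cell is an arm. With $10^4$ cells and $\delta=10^{-6}$, we have $b\approx14\ll K$. If the share of malignant cells is far from $L/K$, most cells should never have to be measured.*

**Example 1.2.** (A lot of moderate size) *In quality inspection, each item is an arm. The values $K=100$ and $\delta=10^{-16}$ simulated by Tabata et al. (2023) give $b\approx37$, so that $K$ and $b$ have the same order.*

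Theorem 6 of Tabata et al. (2023) shows that their algorithm, P-Tracking, satisfies $\mathbb E[\tau]\le Q^*b+o(b)$. Here $Q^*$ is the constant in the lower bound of Garivier and Kaufmann (2016). The model is fixed, no mean may equal $\xi$, and the optimal allocation must be unique. For general pure exploration, Degenne et al. (2019) and Poiani et al. (2025) give explicit remainders, and Degenne and Serré (2026) find the optimal constant for very general reward laws. These results also identify the optimal cost only when $b$ is large relative to $K$. We show that the restriction is real: outside that range, $Q^*$ is in general the wrong constant.

Another line of work lets $K$ and $\delta$ vary freely but gives up the leading constant. It covers best arm identification (Chen et al., 2017; Simchowitz et al., 2017; Aronow et al., 2026) and the identification of good arms (Katz-Samuels and Jamieson, 2020; Li and Cheung, 2026). From it we take the benchmark of averaging over the labelings of the arms. The closest work on many arms is that of Lee and Valiant (2021). They estimate the share of good coins in an infinite pool with a known gap around the threshold, and find the worst-case cost up to a constant factor. They also reduce adaptive algorithms to single-coin rules and design such rules by mathematical programming. We use both ideas. Exact error exponents for unlabeled finite populations are known when sampling is not adaptive (Chen and Wang, 2019; Marano and Willett, 2019). We know of no earlier result that gives the leading constant for classification bandits when $K$ is of order $b$ or larger.

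Our contributions are the following.

- We characterize the sample complexity by a one-arm quantity $T^*$ and prove a lower bound for every $K$ (Theorem 1).
- We give an algorithm, Survey-and-Probe, that matches this bound without knowing the model (Theorem 8). For fixed $K$, this recovers the guarantee of Tabata et al. (2023) with an explicit remainder, assuming only that the $L$-th largest mean differs from $\xi$.
- We determine when $Q^*b$ is attainable (Corollary 13), and show that uniform optimality is impossible without some restriction on $K/L$ (Proposition 14).

## 2 CLASSIFICATION BANDITS

This section fixes the setting. Section A of the supplementary material lists the notation.

### 2.1 Problem Setting

Arm $i\in[K]$ yields independent Bernoulli rewards with unknown mean $\mu_i\in[0,1]$. The agent knows $K$, $L\in[K]$, $\xi\in(0,1)$ and $\delta\in(0,1/2)$, and it may randomize. Let $\mu_{(L)}$ be the $L$-th largest mean. The model $\boldsymbol\mu$ is positive if $\mu_{(L)}\ge\xi$, negative otherwise, and *identifiable* if $\mu_{(L)}\ne\xi$.

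**Definition 1** ($\delta$-correct). *An algorithm is $\delta$-correct if, on every model, it stops with a wrong answer with probability at most $\delta$.*

Let $\overline{\mathbb P}$ and $\overline{\mathbb E}$ refer to a run on a uniformly random permutation of $\boldsymbol\mu$. Let $\mathrm{OPT}(\boldsymbol\mu,\delta)$ be the infimum of $\overline{\mathbb E}[\tau]$ over all $\delta$-correct algorithms, including those tailored to $\boldsymbol\mu$.

**Problem 1.** *Determine $\mathrm{OPT}(\boldsymbol\mu,\delta)$ up to a factor $1+o(1)$ as $\delta\to0$, uniformly in $K$, and attain it with one algorithm.*

**Remark 1.** As Tabata et al. (2023) observe, replacing each reward $r$ by $1-r$, $\xi$ by $1-\xi$ and $L$ by $K-L+1$ turns a negative model into an identifiable positive one. We therefore state everything for $\mu_{(L)}>\xi$. For a negative model, all quantities are those of the flipped model.

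Let $\mathrm{Alt}$ be the set of models with at most $L-1$ means strictly above $\xi$. It is the closure of the set of negative models. The probability of answering "positive" within $t$ rounds is a polynomial in the means. For a $\delta$-correct algorithm it is therefore at most $\delta$ on all of $\mathrm{Alt}$.

## 3 OPTIMAL ALLOCATION

We first recall the classical allocation. Let $d$ be the Bernoulli Kullback–Leibler divergence, and put
$$d^+(\nu)=d(\max\{\nu,\xi\},\xi),\qquad d_i=d^+(\mu_i),\qquad \bar d=-\log\min\{\xi,1-\xi\},\qquad \lambda=\frac{L-1}{K}.$$
For $\boldsymbol D\in[0,\infty)^K$, with $\Delta_K$ the probability simplex, let
$$\frac1{Q(\boldsymbol D)}=\max_{\boldsymbol w\in\Delta_K}\ \min_{|U|=K-L+1}\ \sum_{i\in U}w_iD_i,\qquad Q^*=Q(d_1,\dots,d_K).\tag{1}$$
For the analysis, label the arms so that $d_1\ge\dots\ge d_K$. Tabata et al. (2023, Theorem 1 and Propositions 2 and 12) solve (1) by sorting. They show that, for some $L^*\ge L$,
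$$Q^*=\frac1{L^*-L+1}\sum_{i\le L^*}\frac1{d_i},\qquad d_i\ge\frac1{Q^*}\ \ (i\le L^*),\qquad d_i\le\frac1{Q^*}\ \ (i>L^*).\tag{2}$$

Our remainders depend on the model only through
$$\kappa=(1+Q^*)K/L .$$
**Throughout, $C$ denotes a quantity $c_1\kappa^{c_2}$, where $c_1$ depends only on $\xi$ and $c_2$ is an absolute constant.** Its value may change between occurrences.

Put $\epsilon=1/(\bar d\kappa)$ and $\gamma=\sqrt{\xi(1-\xi)/\kappa}$. From (2), $d_i\le\bar d$ and $d(\nu,\xi)\le(\nu-\xi)^2/(\xi(1-\xi))$, we get $1/Q^*\le\bar d$ and
$$\sum_{i\le L^*}\Big(1-\frac1{Q^*d_i}\Big)=L-1,\qquad \frac{L^*}K\ge\lambda+\epsilon,\qquad \mu_i\ge\xi+\gamma\ \ (i\le L^*).\tag{3}$$

### 3.1 Lower Bound

Consider a $\delta$-correct algorithm with $\mathbb E[\tau]<\infty$ that draws arm $i$ a total of $\tau_i$ times. The standard change of measure (Kaufmann et al., 2016; Garivier and Kaufmann, 2016) gives
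$$\sum_i\mathbb E[\tau_i]\,d(\mu_i,\nu_i)\ge b-\log2.4\quad(\boldsymbol\nu\in\mathrm{Alt}),\qquad\text{hence}\qquad\mathbb E[\tau]\ge Q^*(b-\log2.4).\tag{4}$$
This bound charges nothing for finding out which arm is which. To account for that cost, we describe an allocation by what it does to an anonymous arm.

A *rule* $\sigma$ is a bounded, possibly randomized, stopping time for the rewards of one arm. We allow $\sigma=0$. Let $X$ be the binary string that the rule observes. Write $P^\sigma_H$ and $E_H$ for the law of $X$ and the expectation when the mean of the arm is drawn from a distribution $H$ on $[0,1]$. Write $E_\nu$ when the mean is $\nu$.

Let $G$ be the empirical distribution of $\mu_1,\dots,\mu_K$, and let $\mathrm{len}(\sigma)=E_G[\sigma]$. The probability $q$ that $\sigma\ge1$ does not depend on the mean, and $q\le\mathrm{len}(\sigma)$. Let $\mathcal H_\rho=\{H:H((\xi,1])\le\rho\}$, which is convex and weakly compact. Define
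$$I(v,\rho)=\sup_{\mathrm{len}(\sigma)\le v}\ \inf_{H\in\mathcal H_\rho}\mathrm{KL}(P_G^\sigma\,\|\,P_H^\sigma),\qquad\Gamma(v)=\sup_{0<\rho<1}\{I(v,\rho)-d(\lambda,\rho)\},$$
$$T^*(b)=\inf\{T\ge0:\ K\,\Gamma(T/K)\ge b\}.$$
The quantity $I(v,\rho)$ is the evidence per arm against an infinite population in which a share $\rho$ of the means exceeds $\xi$. The term $d(\lambda,\rho)$ corrects for the finite population. It is the large-deviation rate at which $K$ arms from that population contain a share $\lambda$ of such means.

**Theorem 1.** (Lower bound) *For all $K,L,\delta$ and every identifiable model,*
$$\mathrm{OPT}(\boldsymbol\mu,\delta)\ge T^*(b)-Cb^{0.96}.$$

Proofs that are not in the main text are in Section B.

### 3.2 Equivalent Optimization

A *probe* is a rule $\sigma$ together with a real *score* $Y=Y(X)$. For a probe, let
$$A_0=\max_{\nu\le\xi}E_\nu[e^Y],\qquad A_1=\max_{\nu\in[0,1]}E_\nu[e^Y],\qquad\mathrm{gain}=E_G[Y]-(1-\lambda)\log A_0-\lambda\log A_1 .$$

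**Proposition 2.** *For every rule $\sigma$ and every $\rho\in(0,1)$,*
$$\inf_{H\in\mathcal H_\rho}\mathrm{KL}(P^\sigma_G\|P^\sigma_H)=\sup_Y\big\{E_G[Y]-\log((1-\rho)A_0+\rho A_1)\big\}.\tag{5}$$
*Consequently, $\Gamma(v)$ is the supremum of the gain over probes with $\mathrm{len}\le v$.*

Identity (5) is an instance of the duality between information projections and log-optimal e-variables (Grünwald et al., 2024). The numbers $A_0$ and $A_1$ do not depend on $\boldsymbol\mu$, so the agent can compute them.

**Lemma 3.** (Regularity) *The function $\Gamma$ is nondecreasing and superadditive, and $\Gamma(v)\ge v/C$. Hence $T^*(b)\le Cb$ and $T^*(b+s)\le T^*(b)+Cs$ for $s\ge0$.*

**Theorem 4.** (Relation to $Q^*$) *We have*
$$Q^*b\le T^*(b)\le Q^*b+C\sqrt{Kb}\,\log^2(2+b/K).$$
*If $L\ge2$ and a share $\beta$ of the arms has mean at most $\xi$, then*
$$T^*(b)\ge Q^*b+\beta\min\Big\{\frac{L-1}2,\ \frac b{\log(2/\lambda)}\Big\}.\tag{6}$$

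The best probe depends on $G$ but not on the individual labels. The next section estimates $G$ with a number of draws that does not grow with $K$.

## 4 SURVEY-AND-PROBE

Survey-and-Probe (Algorithm 1) runs in phases. In each phase, a short survey of random arms suggests an answer, and a test on fresh draws tries to certify it. With few arms, the test is a version of the optimistic tracking of Degenne et al. (2019), combined with the stopping statistic of Tabata et al. (2023). With many arms, it applies one estimated probe to every arm. That probe may skip most of the arms.

Let $r_h=2\sqrt{\log h}\,\log(eh/\xi)$. Let $\mathcal P_N$ be the set of probes with $\sigma\le N$, $|Y|\le N$ and $Y(\emptyset)=0$, where $\emptyset$ is the empty string.

**Algorithm 1** Survey-and-Probe

For $j=1,2,\dots$:

1. Set $\ell=j(b+2)$, $h=\lceil\ell^2\rceil$ and $N=\lceil\ell^{0.15}\rceil$. Set $m=N$ if $K\le\ell^{0.9}$, and $m=\lceil\ell^{0.75}\rceil$ otherwise. Abandon the phase if it is about to exceed $h$ draws.
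2. (Survey) Choose $m$ arms uniformly with replacement, and draw a string of $N$ rewards from each.
3. If at least $m(L-\frac12)/K$ strings have average at least $\xi$, the candidate answer is "positive". Otherwise it is "negative", and the problem and the strings are flipped for this phase.
4. Run Algorithm 2 if $K\le\ell^{0.9}$, and Algorithm 3 otherwise. If it accepts, return the candidate.

**Algorithm 2** OptimisticTest

Draw each arm once and set $W_i=1$. Let $n_i$ and $\hat\mu_i$ be the count and the empirical mean of arm $i$ within this test. Repeat:

1. Set $D_i=d^+(\hat\mu_i)+r_h/\sqrt{n_i}$, and let $\boldsymbol w$ attain the maximum in (1) for $\boldsymbol D$.
2. For each $i$, add $w_i$ to $W_i$, and draw arm $i$ if $n_i<W_i$.
3. Accept if the $K-L+1$ smallest values of $n_id^+(\hat\mu_i)$ sum to at least $\ell+2K\log(h+1)$.

**Algorithm 3** ProbeTest

1. Let $\hat p$ be the law of a uniformly chosen survey string after a uniform shuffle of its entries. Define $\widehat{\mathrm{len}}$ and $\widehat{\mathrm{gain}}$ on $\mathcal P_N$ by replacing $E_G$ with the expectation when the probe reads a string drawn from $\hat p$.
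2. Choose a probe in $\mathcal P_N$ that minimizes $\widehat{\mathrm{len}}$ subject to $K\,\widehat{\mathrm{gain}}\ge\ell+\ell^{0.96}$. If none is feasible, end the phase.
3. Run the probe independently on each arm, obtaining scores $Y_1,\dots,Y_K$.
4. Accept if $\sum_iY_i-(K-L+1)\log A_0-(L-1)\log A_1\ge\ell$.

Step 2 of Algorithm 3 minimizes a continuous function on a compact set whose dimension does not depend on $K$.

### 4.1 Assumptions on the True Parameters

We assume only that $\mu_{(L)}\ne\xi$. Other means may equal $\xi$, and the optimal allocation need not be unique. The algorithm does not know $\kappa$.

**Remark 2.** (Size of $\kappa$) Let $c\in(0,1)$. Suppose that $L\ge cK$ and that at least $L-1+cK$ arms have mean at least $\xi+c$. Uniform weights in (1) and Pinsker's inequality give $Q^*\le1/(2c^3)$. Hence $\kappa\le2c^{-4}$ for every $K$.

### 4.2 Characterization of One-Arm Statistics

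**Lemma 5.** (Truncation) *Let $L\ge2$, $N\ge2$ and $B_0:=\log N+(v\bar d+1)/\lambda\le N$. For every probe with $\mathrm{len}\le v$ and gain $g>0$, there is a probe in $\mathcal P_N$ with $\mathrm{len}\le v$ and gain at least $g-v(3+2B_0)/N$.*

The loss in Lemma 5 is proportional to $v$. This is what permits $K$ to be arbitrarily large.

**Lemma 6.** (Empirical divergence) *For an arm with mean $\nu$, let $Z_n$ be $n$ times the value of $d^+$ at the average of its first $n$ rewards, with $Z_0=0$. Let $h\ge2$ be an integer.*

*(i) With probability at least $1-2h^{-7}$, $|Z_n-nd^+(\nu)|\le r_h\sqrt n$ for all $n\le h$.*

*(ii) If $\nu\le\xi$, then $E_\nu[\exp(\max_{n\le h}Z_n)]\le(h+1)^2$.*

### 4.3 Main Theorems

**Theorem 7.** (Main theorem 1, correctness) *Algorithm 1 is $\delta$-correct, and it stops almost surely on every identifiable model.*

*Proof of Theorem 7.* Almost sure stopping follows from Theorem 8. Condition on the history up to the end of a survey whose candidate is wrong. The test is then run on a model $\boldsymbol\nu\in\mathrm{Alt}$, after flipping if necessary. Some set $U$ of $K-L+1$ arms therefore has means at most $\xi$.

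If Algorithm 2 accepts, then $\sum_{i\in U}\max_{n\le h}Z_{i,n}\ge\ell+2K\log(h+1)$, where $Z_{i,n}$ is the statistic of Lemma 6 for arm $i$. The reward sequences of the arms are independent. By Lemma 6(ii) and Markov's inequality, this event has probability at most $e^{-\ell}$.

In Algorithm 3, $\mathbb E[\exp\sum_iY_i]\le A_0^{K-L+1}A_1^{L-1}$, so Markov's inequality gives the same bound. Finally, $\sum_{j\ge1}e^{-j(b+2)}\le\delta$. □

**Theorem 8.** (Main theorem 2, sample complexity) *For all $K,L,\delta$ and every identifiable model, Algorithm 1 satisfies*
$$\mathbb E[\tau]\le T^*(b)+Cb^{0.96}.$$
*If $K\le b^{0.9}$, it also satisfies $\mathbb E[\tau]\le Q^*b+C\sqrt{Kb}\,\log^2(2+b)$.*

*Proof of Theorem 8.* The following three lemmas concern one phase with $\ell\ge C_0$, where $C_0$ is a sufficiently large quantity of the form $C$.

**Lemma 9.** (Survey) *The candidate is correct with probability at least $1-\ell^{-4}$.*

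**Lemma 10.** (Few arms) *Let $K\le\ell^{0.9}$. With probability at least $1-\ell^{-4}$, Algorithm 2, run for the correct answer, accepts within $Q^*\ell+C\sqrt{K\ell}\log^2\ell$ draws.*

**Lemma 11.** (Many arms) *Let $K>\ell^{0.9}$. With probability at least $1-\ell^{-4}$ over the survey and the test, Algorithm 3, run for the correct answer, accepts within $T^*(\ell)+C\ell^{0.96}$ draws.*

The survey costs at most $4\ell^{0.3}$ draws in the case of Lemma 10 and $4\ell^{0.9}$ in the case of Lemma 11. Since $Q^*\ell\le T^*(\ell)$, both totals are at most $T^*(\ell)+C\ell^{0.96}$. By Lemma 3, this is below the cap $h$ when $C_0$ is large enough. So, with probability at least $1-2\ell^{-4}$, the phase returns an answer within the stated number of draws.

Write $\ell_j=j(b+2)$, and let $j_0$ be the first index with $\ell_{j_0}\ge C_0$. For $j\ge j_0$, phase $j+1$ is reached with probability at most $2\ell_j^{-4}$ and costs at most $5\ell_j^2$ draws. The phases after $j_0$ thus contribute $O(1)$ to $\mathbb E[\tau]$. So does the failure event of phase $j_0$.

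If $j_0=1$, both claims follow from the bounds above with $\ell=b+2$ and from Lemma 3. If $j_0>1$, then $\ell_{j_0}\le2C_0$, and the first $j_0$ phases cost at most $5C_0^3$ draws. Since $b>\log2$, either remainder absorbs this cost. □

## 5 COMPARISON WITH EXISTING GUARANTEES

In this section $\xi$ is fixed, $\delta\to0$, and $K$, $L$ and $\boldsymbol\mu$ may vary with $\delta$. Since $T^*(b)\ge b/\bar d$, Theorems 1, 7 and 8 give the following answer to Problem 1.

**Corollary 12.** (Uniform optimality) *If $\kappa$ is bounded, or more generally $\kappa=b^{o(1)}$, then Algorithm 1 satisfies $\mathbb E[\tau]\sim\mathrm{OPT}(\boldsymbol\mu,\delta)\sim T^*(b)$, whatever the growth of $K$.*

**Corollary 13.** (Range of the classical constant) *Consider positive models with $\kappa$ bounded and with the share $\beta$ of Theorem 4 bounded away from zero. Then $\mathrm{OPT}(\boldsymbol\mu,\delta)\sim Q^*b$ if and only if $K=o(b)$.*

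*Proof.* By Corollary 12, we may replace $\mathrm{OPT}$ by $T^*(b)$. If $K=o(b)$, apply the first display of Theorem 4. Otherwise $K/b$ is bounded below along a subsequence. Since $L\ge K/\kappa$, so are $(L-1)/b$ and $\lambda$ for small $\delta$. Then (6) gives an excess of order $b$. □

**Remark 3.** (The gap can be any factor) Let $\xi=0.5$. Give a share $\alpha$ of the arms mean $0.6$ and the rest mean $0.4$, with $0<\lambda<\alpha<1$ fixed. Then $Q^*=\alpha/((\alpha-\lambda)d(0.6,0.5))$.

Choose $H$ with masses $\rho$ and $1-\rho$ on these two means. Data processing gives $I(v,\rho)\le v\,d(\alpha,\rho)$. For small $v$, the function $v\,d(\alpha,\rho)-d(\lambda,\rho)$ is maximized at $\rho=(\lambda-v\alpha)/(1-v)$. Hence $\Gamma(v)\le(1+o(1))v\,d(\alpha,\lambda)$ as $v\to0$. When $K/b\to\infty$, it follows that
$$\liminf\frac{T^*(b)}{Q^*b}\ge\frac{(\alpha-\lambda)\,d(0.6,0.5)}{\alpha\,d(\alpha,\lambda)}.$$
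The right side tends to infinity as $\alpha\downarrow\lambda$.

**Remark 4.** (P-Tracking is not uniformly optimal) The stopping statistic of P-Tracking is zero until $\min\{L,K-L+1\}$ different arms have been drawn. This holds for any sampling rule paired with that statistic. For $L=\lceil K/2\rceil$ and bounded $\kappa$, such algorithms need at least $K/2$ draws, while Algorithm 1 needs $O(b)$ in expectation.

The factor $K/L$ cannot be deleted from $\kappa$.

**Proposition 14.** *For $L=1$ and $\xi=1/2$, there are two sequences of positive models with $Q^*\le8$ such that no $\delta$-correct algorithm satisfies $\overline{\mathbb E}[\tau]\sim\mathrm{OPT}(\boldsymbol\mu,\delta)$ on both.*

## 6 CONCLUSION

We have determined the first-order sample complexity of classification bandits uniformly in the number of arms, whenever $\kappa$ grows more slowly than every power of $\log(1/\delta)$. One algorithm attains it. The guarantee concerns the number of draws, and we have not analyzed the time needed to optimize the probe. The constants are large and the exponent $0.96$ is not optimized. It remains open whether a posterior sampling rule as simple as P-Tracking can attain $T^*$.

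# Supplementary Material

## A NOTATION

| symbol | definition |
|---|---|
| $b,\ \lambda,\ \kappa$ | $\log(1/\delta)$, $(L-1)/K$, $(1+Q^*)K/L$ |
| $\epsilon,\ \gamma$ | the margins in (3) |
| $G,\ H_\xi$ | empirical distribution of the means; point mass at $\xi$ |
| $q$ | probability that a rule draws at least once |
| $p_\nu(x)$ | $\nu^{k}(1-\nu)^{n-k}$ for a string $x$ of length $n$ with $k$ ones |
| $p_H(x)$ | $\int p_\nu(x)\,H(d\nu)$ |
| $a(x)$ | probability that a rule stops exactly at the end of $x$, given that the rewards begin with $x$ |

We have $P^\sigma_H(x)=a(x)p_H(x)$ and $p_H(\emptyset)=1$. The vectors $a$ of the rules with $\sigma\le n$ form a polytope, the convex hull of those of the deterministic rules.

## B LEMMAS

We use two classical results besides the Hoeffding, Azuma and Bernstein inequalities.

- *Sion's theorem* (Sion, 1958). Let a real function on a product of two convex sets, one of them compact, be continuous in each variable. If it is quasi-convex in the minimized variable and quasi-concave in the maximized one, then the infimum and the supremum can be exchanged.
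- *Newton's inequalities* (Hardy et al., 1952). The $j$-th elementary symmetric polynomial of $K$ positive numbers, divided by $\binom Kj$, is log-concave in $j$.

### B.1 Proof of Proposition 2

The string $X$ takes finitely many values, so
$$\mathrm{KL}(P^\sigma_G\|P^\sigma_H)=\sup_Y\{E_G[Y]-\log E_H[e^Y]\}.$$
The expression in braces is continuous, concave in $Y$ and convex in $H$. Also, $\max_{H\in\mathcal H_\rho}E_H[e^Y]=(1-\rho)A_0+\rho A_1$. Sion's theorem gives (5). Next,
$$\inf_{0<\rho<1}\big\{\log((1-\rho)A_0+\rho A_1)+d(\lambda,\rho)\big\}=(1-\lambda)\log A_0+\lambda\log A_1.\tag{7}$$
For $\lambda>0$, this is Jensen's inequality, with equality when $(1-\rho)A_0/(1-\lambda)=\rho A_1/\lambda$. For $\lambda=0$, the infimum is approached as $\rho\to0$. Subtract $d(\lambda,\rho)$ from (5), and take suprema over $\rho$ and $\sigma$. □

### B.2 Proof of Lemma 3

Monotonicity is clear. Given two probes, run the second after the first on fresh rewards and add the scores. Lengths and expected scores add, and $A_0$ and $A_1$ are at most the corresponding products.

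Now replace the total score by its conditional expectation given the whole observed string. This conditional expectation does not depend on the mean of the arm. The replacement preserves $E_G[Y]$ and, by Jensen's inequality, does not increase $A_0$ or $A_1$. Hence $\Gamma$ is superadditive.

Let $n=\lceil2\gamma^{-2}\log(8/\epsilon)\rceil$ and $\theta=\epsilon/4$. Consider the probe that draws $n$ times with probability $q$ and otherwise does not draw. Its score is $\theta$ if it observes an average of at least $\xi+\gamma/2$, and $0$ otherwise. Hoeffding's inequality and (3) give
$$E_G[Y]\ge q\theta(\lambda+7\epsilon/8),\qquad\log A_0\le q(e^\theta-1)\epsilon/8,\qquad\log A_1\le q(e^\theta-1).$$
Since $e^\theta-1\le\theta+\theta^2$ and $\lambda+\epsilon\le1$, the gain is at least $q\theta(3\epsilon/4-\theta)=q\epsilon^2/8$. Thus $\Gamma(v)\ge v\epsilon^2/(8n)$ for $v\le n$, and by superadditivity for all $v$. The claims about $T^*$ follow. □

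### B.3 Proof of Lemma 6

(i) Let $u=\min\{1,2\sqrt{(\log h)/n}\}$, so that $u\ge1/h$. The average of $n$ rewards is within $u$ of $\nu$ except with probability $2h^{-8}$. The derivative of $d^+$ at $p$ lies between $0$ and $-\log(\xi(1-p))$. Over an interval of length $u$, the function $d^+$ therefore changes by at most $u\log(e/(\xi u))\le r_h/\sqrt n$. Take a union bound over $n\le h$.

(ii) For $\nu\le\xi$, the probability of $k$ ones in $n$ draws is at most $e^{-nd^+(k/n)}$. Hence $E_\nu[e^{Z_n}]\le n+1$. Sum over $0\le n\le h$. □

### B.4 Proof of Theorem 4

*Lower bounds.* Fix a probe. Jensen's inequality gives $E_{\mu_i}[Y]\le\log A_1$. The variational formula for KL, applied against the mean $\min\{\mu_i,\xi\}$, and Wald's identity give
$$E_{\mu_i}[Y]\le\log A_0+d_iE_{\mu_i}[\sigma].$$
Let $\pi_i=1/(Q^*d_i)$ for $i\le L^*$, and $\pi_i=1$ otherwise. Weight the two inequalities by $1-\pi_i$ and $\pi_i$, and sum over $i$. By (3), $\sum_i(1-\pi_i)=L-1$. Also $\pi_id_i\le1/Q^*$, and $d_i=0$ when $\mu_i\le\xi$. Since $E_{\mu_i}[\sigma]\ge q$, we obtain
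$$Q^*\,\mathrm{gain}\le\mathrm{len}-\beta q.\tag{8}$$
This proves $T^*(b)\ge Q^*b$.

Taking $H=\rho G+(1-\rho)H_\xi$ in (5) and using (7) shows that
$$\mathrm{gain}\le\sup_\rho\{q\log(1/\rho)-d(\lambda,\rho)\}.$$
With $y=\log(\lambda/\rho)$, we have $d(\lambda,\rho)\ge\lambda(y-1+e^{-y})$. If $q\le\lambda/2$, it follows that
$$\mathrm{gain}\le q\log(1/\lambda)+q\sup_y(2-y-2e^{-y})\le q\log(2/\lambda).$$
So a probe with $K\,\mathrm{gain}\ge b'$ has $Kq\ge\min\{(L-1)/2,\ b'/\log(2/\lambda)\}$. Insert this in (8) and let $b'\uparrow b$ to obtain (6).

*Upper bound.* Let $h=\lfloor v\rfloor$, $z=h/Q^*$ and $R=r_h\sqrt h$. Assume $v\ge C$, so that $h\ge2$ and $R\le z/2$. Let $\sigma$ be the first $n\ge1$ at which $Z_n\ge z$, or $Z_n<n/Q^*-R$, or $n=h$. Let $Y=\min\{z,\max_{n\le\sigma}Z_n\}$. Then $\log A_1\le z$, and $\log A_0\le2\log(h+1)$ by Lemma 6(ii).

On every path, $Y\ge Z_{\sigma-1}\ge(\sigma-1)/Q^*-R$. Hence $Y-\sigma/Q^*\ge-R-\bar d$.

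For an arm $i\le L^*$, on the event of Lemma 6(i), the second stopping condition never occurs. On that event $Y\ge z-R$ and $(\sigma-1)d_i\le z+R$, so
$$Y-\frac\sigma{Q^*}\ge z\Big(1-\frac1{Q^*d_i}\Big)-2R-\bar d.$$
Averaging over the arms and using (3) gives $E_G[Y]-\mathrm{len}/Q^*\ge(1-2h^{-7})\lambda z-2R-\bar d$. Therefore
$$\mathrm{gain}\ge\mathrm{len}/Q^*-C\sqrt v\log^2(2+v).$$
On the same event, $\sigma\bar d\ge Y\ge z/2$. Since $L^*/K\ge1/\kappa$, we get $v/C\le\mathrm{len}\le v$.

Let $F(v)=v/Q^*-\Gamma(v)$. Superadditivity gives $F(v)\le C\sqrt v\log^2(2+v)+F(v')$ with $v'=v-\mathrm{len}\le(1-1/C)v$. For $v\le C$, we have $F(v)\le\bar dv\le C\sqrt v$. Iterating and summing a geometric series yields $F(v)\le C\sqrt v\log^2(2+v)$ for all $v$.

At $v=Q^*b/K$, this reads $K\Gamma(v)\ge b-s$ with $s=C\sqrt{Kb}\log^2(2+b/K)$. Lemma 3 then gives $K\Gamma(v+Cs/K)\ge b$. □

### B.5 Proof of Theorem 1

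We first prove Lemmas 15–17. Fix $L\ge2$, an integer $T\ge2$ and a $\delta$-correct algorithm. Put
$$v=T/K,\qquad\Lambda=9T^{2/3}\log(T+1).$$
If the algorithm stops before round $T$, let it draw arm 1 until round $T$.

A *history* $\omega$ records the arms and rewards of the first $T$ rounds, and whether "positive" has been answered by then. Let $x_i$ be the string observed from arm $i$. Under a model $\boldsymbol\nu$, the history has probability $\chi(\omega)\prod_ip_{\nu_i}(x_i)$, where $\chi$ depends only on the algorithm. If the means are drawn independently from $G$, its probability is
$$\mathbb P_{\rm iid}(\omega)=\chi(\omega)\prod_ip_G(x_i).$$
The *profile* of $\omega$ is the multiset of the pairs (number of ones, number of zeros) of its nonempty strings.

**Lemma 15.** (Permutations and independent means) *There are at most $e^\Lambda$ profiles, and $\overline{\mathbb P}(\omega)\le e^\Lambda\,\mathbb P_{\rm iid}(\omega)$ for every $\omega$.*

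Han and Niles-Weed (2024) compare such mixtures in $\chi^2$ divergence. We use a pointwise bound, which applies directly to adaptive sampling.

*Proof.* There are at most $2T^{2/3}$ nonzero pairs with sum at most $T^{1/3}$, and at most $T^{2/3}$ strings are longer than $T^{1/3}$. So a profile contains $J\le3T^{2/3}$ distinct pairs. Each pair with its multiplicity is a triple in $\{0,\dots,T\}^3$. This gives the count.

If some $p_G(x_i)$ is zero, both probabilities vanish. Otherwise, group the arms by their pairs into classes of sizes $K_0,\dots,K_J$, where class $0$ holds the undrawn arms. For a string $x$ of class $k$, let $g_k(j)=p_{\mu_j}(x)/p_G(x)$, so that $\sum_jg_k(j)=K$.

The ratio $\overline{\mathbb P}(\omega)/\mathbb P_{\rm iid}(\omega)$ equals $\prod_kK_k!/K!$ times the coefficient of $\prod_ky_k^{K_k}$ in
$$\prod_{j=1}^K\sum_ky_kg_k(j).$$
This polynomial has nonnegative coefficients. At $y_k=K_k/K$ it is at most $1$, by the inequality of arithmetic and geometric means. The ratio is therefore at most $\prod_k\phi(K_k)/\phi(K)$, where $\phi(n)=n!\,e^n/n^n$ and $\phi(0)=1$.

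The function $\phi$ is increasing, so $\phi(K_0)\le\phi(K)$. Also $\phi(n)\le e\sqrt n$ for $n\ge1$. The ratio is thus at most $(e\sqrt T)^J\le e^\Lambda$. □

**Lemma 16.** (Reduction to one arm) *Let $f$ map the strings of length at most $T$ into an interval of length $B$. Let $V$ be the maximum of $E_G[f(X)]$ over rules with $\sigma\le T$ and $\mathrm{len}\le v$. For $y>0$,*
$$\mathbb P_{\rm iid}\Big[\sum_if(x_i)>KV+y\Big]\le\exp\Big(-\frac{2y^2}{TB^2}\Big).$$

*Proof.* We price the budget, as in the relaxation of Whittle (1988). Linear programming duality gives $c\ge0$ such that $E_G[f(X)-c\sigma]\le V-cv$ for every rule with $\sigma\le T$.

On strings with $p_G(x)>0$, define $u(x)=f(x)$ if $x$ has length $T$, and otherwise
$$u(x)=\max\Big\{f(x),\ -c+\sum_{r\in\{0,1\}}\frac{p_G(xr)}{p_G(x)}\,u(xr)\Big\}.$$
This is the value function of an optimal stopping problem. Hence $f\le u\le\max f$ and $u(\emptyset)\le V-cv$.

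Let $x_i(t)$ be the string of arm $i$ after $t$ rounds. Under $\mathbb P_{\rm iid}$, given the past, a draw of arm $i$ yields $r$ with probability $p_G(x_i(t)r)/p_G(x_i(t))$. So $M_t=\sum_iu(x_i(t))-ct$ is a supermartingale. Given the past and the chosen arm, its increment lies in an interval of length $B$.

By the Azuma–Hoeffding inequality, $M_T\le M_0+y$ except with the stated probability. In that case,
$$\sum_if(x_i)\le M_T+cT\le K(V-cv)+y+cT=KV+y.\qquad\square$$

**Lemma 17.** (An alternative with at most $L-1$ means above $\xi$) *For each profile there is a probability distribution $\Pi$ on $\mathrm{Alt}$ such that every history with that profile satisfies*
$$\int\prod_ip_{\nu_i}(x_i)\,\Pi(d\boldsymbol\nu)\ \ge\ \inf_{0<\rho<1}\ \max_{H\in\mathcal H_\rho}\ e^{Kd(\lambda,\rho)}\prod_ip_H(x_i).\tag{9}$$

The last step of the proof is a coefficient bound of the kind developed by Gurvits (2008).

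*Proof.* The set $\mathcal H_\rho$ consists of the mixtures $(1-\rho)H_0+\rho H_1$, with $H_0$ a distribution on $[0,\xi]$ and $H_1$ a distribution on $[0,1]$. Substitute $\rho=\lambda e^{-z}/(1-\lambda+\lambda e^{-z})$ with $z\in\mathbb R$. Then $d(\lambda,\rho)=\lambda z+\log(1-\lambda+\lambda e^{-z})$. The right side of (9) becomes $\inf_z\max_{H_0,H_1}\Phi$, where
$$\Phi(H_0,H_1,z)=e^{(L-1)z}\prod_i\big((1-\lambda)p_{H_0}(x_i)+\lambda e^{-z}p_{H_1}(x_i)\big).$$
This function is continuous. It is convex in $z$, being a nonnegative combination of exponentials. It is quasi-concave in $(H_0,H_1)$, since its $K$-th root is concave. By Sion's theorem and compactness, some pair $(H_0,H_1)$ makes $\inf_z\Phi$ equal to the right side of (9). Since $\Phi$ depends on the history only through its profile, we choose one pair for each profile.

Define $\Pi$ as follows. Choose a uniform set of $L-1$ arms, and draw the means independently, from $H_1$ on that set and from $H_0$ elsewhere. The left side of (9) is $m_{L-1}$, where
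$$m_j=\binom Kj^{-1}\sum_{|S|=j}\ \prod_{i\in S}p_{H_1}(x_i)\prod_{i\notin S}p_{H_0}(x_i).$$
Suppose first that all the factors are positive. By Newton's inequalities, $\log m_j$ is concave in $j$. So there is a $z$ with $m_j\le m_{L-1}e^{z(j-L+1)}$ for all $j$. For this $z$,
$$\Phi=\sum_j\binom Kj\lambda^j(1-\lambda)^{K-j}e^{-z(j-L+1)}m_j\le m_{L-1}.$$
If some factors vanish, add a positive constant to every factor, which only increases $\Phi$, and let the constant tend to zero. □

*Proof of Theorem 1.* If $b\le C$, the claim follows from $T^*(b)\le Cb$. If $K\le b^{0.9}$, it follows from (4) and Theorem 4. So assume that $b\ge C$ and $K>b^{0.9}$. Then $L\ge K/\kappa\ge2$ and $\lambda\ge1/(2\kappa)$.

Set $s=b^{0.96}$ and $T=\lceil T^*(b-s)\rceil-1$. By the definition of $T^*$, Lemma 3 and Theorem 4,
$$K\Gamma(v)<b-s,\qquad \max\{2,b/C\}\le T\le Cb,\qquad v\le Cb^{0.1}.\tag{10}$$

*Step 1: a grid of shares.* For $j=0,\dots,j_1$, where $j_1=\lceil T\bar d\rceil$, define $\rho_j\in(0,\lambda]$ by $Kd(\lambda,\rho_j)=j$. Since
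$$d(\lambda,\rho)\ge\lambda\log(1/\rho)-\log2,\tag{11}$$
we have $\log(1/\rho_j)\le(v\bar d+2)/\lambda$. Put
$$\eta=1/T,\qquad B=\log(2T^2)+(v\bar d+2)/\lambda,\qquad y=B\sqrt{T\Lambda}.$$

*Step 2: one grid point.* Fix $\rho=\rho_j$. For $H\in\mathcal H_\rho$, let
$$\tilde H=(1-\eta)H+\eta\big(\rho G+(1-\rho)H_\xi\big)\in\mathcal H_\rho.$$
The divergence $\mathrm{KL}(P^\sigma_G\|P^\sigma_{\tilde H})$ is linear in the vector $a$ of the rule, and is finite, convex and continuous in $H$. It exceeds $\mathrm{KL}(P^\sigma_G\|P^\sigma_H)$ by at most $-q\log(1-\eta)\le2\eta q$. By Sion's theorem, some $H$ makes it at most $I(v,\rho)+2\eta v$ for all rules with $\sigma\le T$ and $\mathrm{len}\le v$.

For this $H$, let $f(\emptyset)=0$, and let $f(x)=\log(\eta+p_G(x)/p_{\tilde H}(x))$ for nonempty $x$. The values of $f$ lie in $[\log\eta,\log(2/(\eta\rho))]$, an interval of length at most $B$. For the rules above, $\log(1+t)\le t$ gives
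$$E_G[f(X)]\le\mathrm{KL}(P^\sigma_G\|P^\sigma_{\tilde H})+\eta q\le I(v,\rho)+3\eta v.$$
Since $K\eta v=1$, Lemma 16 shows that
$$\sum_i\log\frac{p_G(x_i)}{p_{\tilde H}(x_i)}\le KI(v,\rho)+y+3\tag{12}$$
except with $\mathbb P_{\rm iid}$-probability $e^{-2\Lambda}$.

Call a history *typical* if $\mathbb P_{\rm iid}(\omega)>0$ and (12) holds at every grid point. By Lemma 15, the other histories have $\overline{\mathbb P}$-probability at most $(j_1+1)e^{-\Lambda}$.

*Step 3: all shares.* For a typical history, let
$$\Psi(\rho)=\max_{H\in\mathcal H_\rho}\sum_i\log\frac{p_H(x_i)}{p_G(x_i)}+Kd(\lambda,\rho).$$
By (12), $\Psi(\rho_j)\ge-K\Gamma(v)-y-3$ for every $j$. The first term of $\Psi$ is nondecreasing in $\rho$. Hence $\Psi(\rho)\ge\Psi(\rho_0)$ for $\rho\ge\rho_0=\lambda$, and $\Psi(\rho)\ge\Psi(\rho_{j+1})-1$ for $\rho\in[\rho_{j+1},\rho_j]$. For $\rho\le\rho_{j_1}$, the choice $H=H_\xi$ gives $\Psi(\rho)\ge-T\bar d+j_1\ge0$. Therefore
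$$\inf_\rho\Psi(\rho)\ge-K\Gamma(v)-y-4.$$

*Step 4: change of measure.* By Lemmas 15 and 17, a typical history satisfies
$$\overline{\mathbb P}(\omega)\le e^{\Lambda+K\Gamma(v)+y+4}\int\mathbb P_{\boldsymbol\nu}(\omega)\,\Pi(d\boldsymbol\nu),$$
where $\Pi$ is the distribution attached to its profile. Under each $\Pi$, the answer "positive" within $T$ rounds has probability at most $e^{-b}$. Summing over the profiles gives
$$\overline{\mathbb P}[\text{“positive” within }T\text{ rounds}]\le(j_1+1)e^{-\Lambda}+e^{K\Gamma(v)-b+2\Lambda+y+4}.$$
By (10), $B\le Cb^{0.1}$ and $\sqrt{T\Lambda}\le Cb^{0.85}$. So $2\Lambda+y+4\le Cb^{0.95}\le s/2$, and the right side is at most $1/b$ for $b\ge C$.

The answer "negative" has probability at most $\delta\le1/b$. Using Lemma 3 once more,
$$\overline{\mathbb E}[\tau]\ge T(1-2/b)\ge T^*(b)-Cs.\qquad\square$$

### B.6 Proof of Lemma 5

Let $\rho$ attain the infimum in (7), so that
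$$g=E_G[Y]-\log((1-\rho)A_0+\rho A_1)-d(\lambda,\rho).$$
By (5) with $H=H_\xi$, the first two terms sum to at most $v\bar d$. Since $g>0$, we have $d(\lambda,\rho)\le v\bar d$, and (11) gives $\log(N/\rho)\le B_0$.

Positive gain also implies $q>0$. Let $E'$, $A_0'$ and $A_1'$ denote the quantities conditional on $\sigma\ge1$. Adding a constant to $Y$ changes neither $g$ nor $\rho$, so we may assume $(1-\rho)A_0'+\rho A_1'=1$. Then
$$(1-\rho)A_0+\rho A_1=(1-q)e^{Y(\emptyset)}+q\ge e^{(1-q)Y(\emptyset)},$$
and hence $g\le qE'_G[Y]-d(\lambda,\rho)$.

Define a new probe by $\tilde\sigma=\min\{\sigma,N\}$, $\tilde Y(\emptyset)=0$ and, for nonempty $x$,
$$e^{\tilde Y(x)}=\frac1N+\Big(1-\frac1N\Big)\min\Big\{e^{Y(x)},\frac N\rho\Big\}\,\mathbf 1\{|x|<N\}.$$
Since $-\log N\le\tilde Y\le B_0$, it belongs to $\mathcal P_N$. On $\{\sigma\ge1\}$, we have $e^{\tilde Y}\le1/N+(1-1/N)e^Y$. Thus $(1-\rho)\tilde A_0+\rho\tilde A_1\le1$. By (7), the new gain is at least $qE'_G[\tilde Y]-d(\lambda,\rho)$.

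On $\{\sigma\ge1\}$, the inequality $(Y-\log(N/\rho))^+\le\rho e^Y/N$ gives
$$Y-\tilde Y\le\frac2N+\frac{\rho e^Y}N+2B_0\,\mathbf 1\{\sigma\ge N\}.$$
Now $\rho E'_G[e^Y]\le\rho A_1'\le1$ and $q\le v$. Also, $\sigma\ge N$ has probability at most $v/N$ under $G$. The loss in gain is therefore at most $v(3+2B_0)/N$. □

### B.7 Proof of Lemma 9

Flipping sends $(L-\frac12)/K$ to $1-(L-\frac12)/K$. It therefore suffices to show, for a positive model, that more than $m(L-\frac12)/K$ strings have average strictly above $\xi$.

By (3), each string has this property with probability at least $L^*/K-e^{-2N\gamma^2}$. Also $L^*-L+\frac12\ge(L^*-L+1)/2\ge\epsilon K/2$. For $\ell\ge C$, the probability is thus at least $(L-\frac12)/K+\epsilon/4$. The strings are independent, so Hoeffding's inequality bounds the failure probability by $e^{-m\epsilon^2/8}\le\ell^{-4}$. □

### B.8 Proof of Lemma 10

The event of Lemma 6(i) holds for all arms except with probability $2Kh^{-7}\le\ell^{-4}$. Work on this event, and write $r=r_h$.

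The test maintains $n_i=\lceil W_i\rceil$, so it has made at most $t+2K$ draws after $t$ iterations. In each iteration, $d_i\le D_i\le d_i+2r/\sqrt{W_i}$, where $W_i$ is the value before the update. Since $Q(\boldsymbol D)\le Q^*$, every set $U$ of $K-L+1$ arms satisfies
$$\sum_{i\in U}w_id_i\ge\frac1{Q^*}-2r\sum_i\frac{w_i}{\sqrt{W_i}}.$$
An update at most doubles $W_i$. Comparison with an integral bounds the sum of $w_i/\sqrt{W_i}$ over the iterations by $2\sqrt{2n_i}$. Sum the display over $t$ iterations, and apply Lemma 6(i) and the Cauchy–Schwarz inequality:
$$\sum_{i\in U}n_id^+(\hat\mu_i)\ge\frac t{Q^*}-7r\sum_i\sqrt{n_i}\ge\frac t{Q^*}-7r\sqrt{K(t+2K)}.$$
Take $t=\lceil Q^*\ell+Q^*(10\sqrt{Q^*}+2)\,r\sqrt{K\ell}\,\rceil$. For $\ell\ge C$ and $K\le\ell^{0.9}$, we have $t+2K\le2Q^*\ell\le h$. The right side is then at least $\ell+2r\sqrt{K\ell}\ge\ell+2K\log(h+1)$, so the test has accepted. Finally, $r\le C\log^2\ell$. □

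### B.9 Proof of Lemma 11

Let $s=\ell^{0.96}$, $T=T^*(\ell+4s)+1$ and $v=T/K$. Lemma 3 gives $T\le T^*(\ell)+Cs\le C\ell$, so $v\le C\ell^{0.1}$. For $\ell\ge C$, we have $L\ge2$ and $\lambda\ge1/(2\kappa)$.

*A good probe exists.* By Proposition 2, some probe has $K\,\mathrm{len}\le T$ and $K\,\mathrm{gain}\ge\ell+3s$. In Lemma 5, $B_0\le C\ell^{0.1}\le N$, and $K$ times the loss is at most $C\ell^{0.95}\le s$. So some probe in $\mathcal P_N$ satisfies
$$K\,\mathrm{len}\le T,\qquad K\,\mathrm{gain}\ge\ell+2s.\tag{13}$$

*The chosen probe is nearly as good.* The survey strings are independent with law $p_G$ on $\{0,1\}^N$. Both $p_G$ and $\hat p$ are exchangeable, so $\|\hat p-p_G\|_1$ equals the corresponding distance between the laws of the number of ones. Apply Hoeffding's inequality to these $N+1$ frequencies. It gives $\|\hat p-p_G\|_1\le\ell^{-0.2}$ except with probability
$$2(N+1)\exp\Big(-\frac{2m\ell^{-0.4}}{(N+1)^2}\Big)\le2(N+1)\exp\big(-\tfrac29\ell^{0.05}\big).$$
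On any fixed input string, a probe in $\mathcal P_N$ has expected length and expected absolute score at most $qN$. On the above event, all these probes therefore satisfy
$$|\widehat{\mathrm{len}}-\mathrm{len}|,\ |\widehat{\mathrm{gain}}-\mathrm{gain}|\ \le\ qN\ell^{-0.2}\le2\ell^{-0.05}\,\mathrm{len}.$$
For $\ell\ge C$, the probe in (13) is thus feasible in Algorithm 3. The chosen probe then satisfies
$$K\,\mathrm{len}\le T\,\frac{1+2\ell^{-0.05}}{1-2\ell^{-0.05}}\le T+s,\qquad K\,\mathrm{gain}\ge\ell+s-C\ell^{0.95}\ge\ell+\frac s2.$$

*The test accepts.* Condition on the survey. The acceptance statistic has mean $K\,\mathrm{gain}$, and the number of draws has mean $K\,\mathrm{len}$. Up to an additive constant, each is a sum of $K$ independent terms bounded by $N$, with total variance at most $KqN^2\le C\ell^{1.3}$.

By Bernstein's inequality, both are within $s/2$ of their means except with probability $4\exp(-\ell^{0.62}/C)$. In that case the test accepts after at most $T+2s\le T^*(\ell)+Cs$ draws. For $\ell\ge C$, the two failure probabilities sum to at most $\ell^{-4}$. □

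### B.10 Proof of Proposition 14

Let $K=2\lceil b/2\rceil$. In $\boldsymbol\mu^{(1)}$, half of the means are $3/4$ and half are $0$. Obtain $\boldsymbol\mu^{(2)}$ by raising one zero mean to $1$. Put $d_0=d(3/4,1/2)\in(0.130,0.131)$. Both models have $Q^*\le1/d_0\le8$.

For $\boldsymbol\mu^{(1)}$, draw random arms until a reward $1$ appears. Then draw that arm until the likelihood ratio of $3/4$ against $1/2$ on the new rewards reaches $1/\delta$, and answer "positive". On negative models this ratio is a supermartingale, so the procedure is $\delta$-correct. Wald's identity gives $\mathrm{OPT}(\boldsymbol\mu^{(1)},\delta)\le b/d_0+O(1)$.

For $\boldsymbol\mu^{(2)}$, draw each arm in turn until its first zero. Answer "positive" once an arm yields $\lceil\log_2(K/\delta)\rceil$ ones in a row. A union bound shows that this is $\delta$-correct. For large $b$,
$$\mathrm{OPT}(\boldsymbol\mu^{(2)},\delta)\le2.5K+\log_2(K/\delta)+1\le4b.$$

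Now suppose that a $\delta$-correct algorithm has $\overline{\mathbb E}[\tau]\le(1+o(1))b/d_0$ on $\boldsymbol\mu^{(1)}$. For each labeling, let $\boldsymbol\nu\in\mathrm{Alt}$ be obtained by lowering every mean $3/4$ to $1/2$. By (4), the algorithm draws the zero arms $o(b)$ times in expectation, averaged over the labelings.

The log-likelihood ratio against $\boldsymbol\nu$ has bounded increments with conditional mean at most $d_0$. After $\lfloor7b\rfloor$ rounds, it is at most $0.95b$ with probability $1-o(1)$. Hence, on $\boldsymbol\mu^{(1)}$,
$$\overline{\mathbb P}[\tau\le7b]\le o(1)+\delta e^{0.95b}+\delta=o(1).$$

Finally, couple the two models by raising a uniformly chosen zero arm. The run on $\boldsymbol\mu^{(1)}$ draws this arm with probability at most $o(b)/(K/2)=o(1)$. Otherwise the two runs coincide. So $\overline{\mathbb E}[\tau]\ge(7-o(1))b$ on $\boldsymbol\mu^{(2)}$, where the optimum is at most $4b$. □
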